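# Fairness in dynamic resource allocation: A cube-root integrality gap on a single resource

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer optimization, Resource allocation, Fairness, Integrality gap, Discrepancy

## Abstract

Bertsimas, Gupta, and Lulli (2014) enforce min–max and proportional fairness among owners by appending linear constraints to a time-indexed scheduling model. We determine how the additive integrality gap of these constraints, measured in an owner's total delay, grows with the number $q$ of owners. We consider one resource, unit durations and interval time windows of width at most $W$, so that the scheduling constraints themselves are integral. For every fixed $W\ge4$ we show that (a) the worst-case gap is $\Theta(q^{1/3})$ for min–max fairness, and also for proportional fairness on instances that use all capacity; (b) both gaps become $\Theta(q^{1/2})$ when delays are weighted by priorities in $[0,1]$; and (c) for odd $k$ with $3\le k\le q/100$, the lower bounds persist, with $q/k$ in place of $q$, after adding every inequality derivable from the fairness constraints of fewer than $k$ owners.

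## 1. Introduction

When several airlines share a runway, a schedule is judged both by its total delay and by how that delay is divided among them. The framework of Bertsimas, Gupta, and Lulli (2014) addresses both concerns. Each request has an owner, a priority and a time window, and a few linear constraints control either the largest delay of an owner or the deviations from the mean. Those authors give polyhedral evidence for the strength of their constraints for timing, alternative resources and reversals. They give no such result for fairness among owners. This raises two questions:

(a) If the scheduling part of the model were described perfectly, how much fairer could the relaxation look than any actual schedule?

(b) Can the difference be removed by inequalities that involve a few owners at a time?

We study these questions for one resource and unit durations, where the scheduling part is described perfectly. In a window of width $W$ a request can move by at most $W$ periods. One might therefore expect rounding to cost each owner $O(W)$ periods, as it does in several related assignment problems. This is false. Let $q$ be the number of owners. Put $\alpha=1/3$ for unweighted delays and $\alpha=1/2$ for delays weighted by priorities in $[0,1]$. Our results are as follows.

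1. **A lower bound (Theorem 1).** For $W\ge4$ and $q\ge300$, there are instances in which a fractional schedule gives all owners the same total delay, while every schedule gives some owner $\Omega(\min\{Wq,\,W^{2-\alpha}q^{\alpha}\})$ more. For $W=4$, every window has exactly five periods.

2. **A rounding theorem (Theorem 2).** Any fractional schedule with an integer load in each period can be rounded so that no owner's total delay changes by more than $312\,W^2q^\alpha$. Every request is scheduled inside its window and every load is preserved. The bound is independent of the horizon, the capacities and the number of requests.

3. **The integrality gaps (Theorem 3).** For fixed $W\ge 4$, the worst-case gap in total delay is $\Theta(q^\alpha)$ for min–max fairness. The same holds for proportional fairness when all capacity is used. Inequalities derived from a bounded number of owners do not change this order.

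The exponent of $q$ is thus exact. The dependence on $W$ is not: for $q\ge W$ our bounds differ by a factor of order $W^\alpha$.

### 1.1. Literature review

Equity among airlines in slot allocation is modeled by Vossen and Ball (2006) and Fairbrother, Zografos, and Glazebrook (2020), among others. The closest rounding results fall into two groups.

- **Errors independent of the number of agents.** Shmoys and Tardos (1993) round a fractional assignment so that each machine's load grows by at most one job. Budish, Che, Kojima, and Milgrom (2013) prove a utility guarantee which, in our terms, gives error at most $W$ when delays are unweighted and all windows coincide. Liu and Reis (2026) bound the error in weighted chairman assignment by the largest weight. A recent preprint (arXiv:2612.47190) obtains constant errors in a model where the entries of a schedule are permuted within rows. Theorem 1 rules out guarantees of this kind once requests have individual windows, even of five periods.

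- **Matchings with several budgets.** Arora, Frieze, and Kaplan (2002), Chekuri, Vondrák, and Zenklusen (2011) and Bansal (2019) approximately preserve many linear functions of a fractional matching, but leave some vertices unmatched. In general graphs this is unavoidable, since a long even cycle has only two perfect matchings. Theorem 2 uses the interval structure to keep every request.

We know of no earlier lower bound for our problem that grows with $q$ at fixed $W$, and of no earlier upper bound in terms of $q$ and $W$ alone.

The rounding proof borrows three tools: the Shapley–Folkman lemma (Starr, 1969), the iterated rounding of Beck and Fiala (1981), and the bitwise rounding of Lovász, Spencer, and Vesztergombi (1986). Bansal, Rohwedder, and Svensson (2022) have applied the last of these to scheduling. The new ingredients are the rigid cycles of Section 3 and the splitting argument of Appendix A.1.

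### 1.2. Structure of the paper

Section 2 states the model. Section 3 constructs the building block of our examples. Section 4 gives the three theorems, and Section 5 concludes. Appendix A proves the rounding theorem.

### 1.3. Notation and preliminaries

Periods are integers, and vectors are in boldface. We treat two cases together. In the *unweighted case*, all priorities equal one and $(\alpha,\beta)=(1/3,2)$. In the *weighted case*, priorities lie in $[0,1]$ and $(\alpha,\beta)=(1/2,1)$. In both, $\alpha\beta=1-\alpha$.

## 2. The model

### 2.1. Data

There is one resource, with integer capacity $b_t\ge0$ in period $t$. Each of finitely many requests must receive one unit of it for one period. Request $i$ has an owner $o(i)\in\{1,\dots,q\}$, a priority $p_i$ and a window $T_i=\{a_i,\dots,a_i+W_i\}$. The *width* $W_i$ is at most a given integer $W\ge1$. Owner $o$ has $N_o\ge1$ requests, and $N=\min_oN_o$.

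We assume that the instance is feasible. It is *saturated* if the number of requests equals $\sum_tb_t$.

### 2.2. Scheduling constraints

Let $w_{i,t}$ indicate that request $i$ has been served by period $t$. Thus $w_{i,t}=0$ for $t<a_i$ and $w_{i,t}=1$ for $t\ge a_i+W_i$. With $x_{i,t}=w_{i,t}-w_{i,t-1}$, the scheduling constraints of Bertsimas et al. (2014) become

$$x_{i,t}\ge0,\qquad \sum_i x_{i,t}\le b_t. \tag{1}$$

A solution $\mathbf x$ is a *fractional schedule*, and an integral solution is a *schedule*. The *load* of period $t$ is $\sum_ix_{i,t}$. The delay of a request and the total delay of an owner are

$$y_i(\mathbf x)=\sum_t(t-a_i)x_{i,t},\qquad Y_o(\mathbf x)=\sum_{i:\,o(i)=o}p_i\,y_i(\mathbf x).$$

We write $\mathbf Y=(Y_1,\dots,Y_q)$.

**Remark 1.** The fractional schedules form a transportation polytope, which is the convex hull of the schedules. No reformulation of the scheduling part alone can therefore reduce the gaps found below.

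### 2.3. Fairness constraints

Let $\eta_o=Y_o/N_o$ and $\gamma=\frac1q\sum_o\eta_o$. Min–max fairness minimizes $z$ subject to (1) and

$$z\ge\eta_o\quad\text{for all }o. \tag{2}$$

Proportional fairness minimizes $\zeta$ subject to (1) and

$$\zeta\ge\eta_o-\gamma,\qquad \zeta\ge\gamma-\eta_o\quad\text{for all }o. \tag{3}$$

These are Constraints (7) and (6a)–(6b) of Bertsimas et al. (2014). We express the differences between the integer and fractional optima in units of total delay:

$$G_{\rm mm}=N(z_{\rm IP}-z_{\rm LP}),\qquad G_{\rm pr}=N(\zeta_{\rm IP}-\zeta_{\rm LP}).$$

We also consider a stronger relaxation. For each set of fewer than $k$ owners, take the integer problem that keeps only the fairness constraints of those owners, and add all of its valid linear inequalities. These may involve $z$ or $\zeta$. We call the result the *$k$-closure*.

## 3. Example instances

### 3.1. Rigid cycles

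Consider a cycle whose vertex set $V$ is a set of periods, together with a price $P(t)$ for each $t\in V$. Each edge $e=\{l,r\}$, with $l<r$, has a window $T_e\supseteq\{l,\dots,r\}$ and *length* $r-l$. Its *slope* and *reduced cost* are

$$c_e=\frac{P(r)-P(l)}{r-l},\qquad \rho_e(t)=P(l)+c_e(t-l)-P(t).$$

The reduced cost vanishes at $l$ and $r$. An edge of slope zero is *flat*. Fix an orientation of the cycle. An edge is *forward* if it is traversed from $l$ to $r$, and *backward* otherwise.

**Definition 3.1.** The cycle is *$(g,\Lambda)$-rigid* if

- all slopes are nonnegative;
- $\rho_e(t)\ge g$ for every edge $e$ and every $t\in(T_e\cap V)\setminus e$;
- the forward flat edges have total length $\Lambda$, and so do the backward flat edges.

A rigid cycle defines a saturated instance, which we call a *day*. Each edge is a request with window $T_e$. Periods in $V$ have capacity one, and all others have capacity zero. Let $\hat{\mathbf x}$ put half of each request on each of its endpoints. The *excess* of a request or an owner in a schedule is its delay minus its delay in $\hat{\mathbf x}$.

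Exactly two schedules of a day put every request on one of its endpoints. In *state* $\sigma=+1$ each edge takes its head, and in state $\sigma=-1$ each takes its tail. We call these schedules *pure*. Their average is $\hat{\mathbf x}$. In state $\sigma$, the forward flat edges have total excess $\sigma\Lambda/2$, and the backward flat edges have total excess $-\sigma\Lambda/2$.

**Lemma 1.** *Every schedule $\mathbf x$ of a day satisfies $\sum_ec_e\,(y_e(\mathbf x)-y_e(\hat{\mathbf x}))=0$ if it is pure. Otherwise this sum is at least $g$.*

**Proof.** Let request $e=\{l_e,r_e\}$ take period $t_e$. The periods $t_e$ exhaust $V$, and each vertex lies on two edges. Hence

$$\sum_eP(t_e)=\sum_e\frac{P(l_e)+P(r_e)}2=\sum_e\Big(P(l_e)+c_e\frac{r_e-l_e}2\Big).$$

It follows that $\sum_e\rho_e(t_e)=\sum_ec_e\big(t_e-\frac{l_e+r_e}2\big)$, which is the sum in the statement. Each $\rho_e(t_e)$ is zero if $t_e\in e$ and at least $g$ otherwise. ∎

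### 3.2. Windows of five periods

**Lemma 2.** *For every integer $\ell\ge1$ there is a $(1,\ell)$-rigid cycle in which all windows have width four. It has at most $4\ell$ distinct positive slopes, each at most $24\ell$.*

**Proof.** Let $V=\{2,\dots,6\ell+1\}$. Put $P(t)=(t-1)^2$ if $3$ divides $t$, and $P(t)=t^2$ otherwise. Table 1 lists the edges.

**Table 1.** The cycle of Lemma 2.

| Edge | Range | Endpoints | Window | Slope |
|---|---|---|---|---|
| $L_j$ | $1\le j\le2\ell$ | $3j-1,\ 3j$ | $3j-4,\dots,3j$ | $0$ |
| $H_j$ | $1\le j\le2\ell$ | $3j,\ 3j+1$ | $3j,\dots,3j+4$ | $12j$ |
| $E_j$ | $1\le j\le2\ell-2$ | $3j+1,\ 3j+5$ | $3j+1,\dots,3j+5$ | $6j+6$ |
| $E_0$ | | $2,\ 5$ | $1,\dots,5$ | $7$ |
| $E_{2\ell-1}$ | | $6\ell-2,\ 6\ell+1$ | $6\ell-2,\dots,6\ell+2$ | $12\ell-1$ |

These edges form one cycle. It runs forward through the triples $\{3j-1,3j,3j+1\}$ with $j$ odd, and returns through those with $j$ even. The flat edges are the $L_j$, and $\ell$ of them run in each direction.

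For the reduced costs we use $P(t)\le t^2$.

- For $E_j=\{l,r\}$, any other period $t$ of $V$ in the window lies strictly between $l$ and $r$. There $\rho(t)\ge(t-l)(r-t)\ge1$.
- For $L_j$, any such period satisfies $2\le t<3j-1$. There $\rho(t)\ge(3j-1)^2-t^2\ge1$.
- For $H_j$, any such period is $t=3j+1+d$ with $1\le d\le3$. There $\rho(t)\ge d(6j-2-d)\ge1$. ∎

### 3.3. Wider windows

**Lemma 3.** *For all integers $\ell\ge1$ and $M\ge2$ there is an $(M,\Lambda)$-rigid cycle with $\Lambda\ge\ell M^2$ and windows of width at most $16M+4$. It has at most $4\ell+2$ distinct positive slopes. Each is at most $24\ell$, and their sum is at most $100\ell^2$.*

**Proof.** Put $U=4M+1$. Multiply all periods and prices in Lemma 2 by $U$. Then raise the price of each period $3jU$ by $U$. The slope of $H_j$ becomes $12j-1$, and the slopes of the $E_j$ are unchanged.

We replace each $L_j$ by a path. On the interval $[(3j-1)U,\,3jU]$ use the coordinate $u=t-(3j-1)U-2M$. The vertices of the path are

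$$u_h^-=-(M+h),\qquad u_h^+=M+1+h\qquad(1\le h\le M),$$

with prices $U(3j-1)^2+u^2-4M^2$. The vertices $u_M^-$ and $u_M^+$ are the endpoints of $L_j$, and their prices agree with those already assigned. The edges are

- $\{u_{h+1}^-,u_h^+\}$ for $1\le h<M$, of slope $0$;
- $\{u_h^-,u_{h+1}^+\}$ for $1\le h<M$, of slope $2$;
- $\{u_1^-,u_1^+\}$, of slope $1$.

The first two families form two zigzags from level $M$ to level $1$, and the last edge joins them. So we do obtain a path from $u_M^-$ to $u_M^+$. Give every edge of the new cycle the window spanned by its endpoints. The widths are at most $4U$, and the bounds on the slopes follow from Table 1.

Next we check the reduced costs. A path edge $\{l,r\}$ has reduced cost $(u-l)(r-u)\ge r-l-1\ge M$ at every vertex $u$ strictly inside its window. The window of $H_j$ contains no vertex other than its endpoints. An edge $E_j$ has reduced cost at least $U$ at the multiples of $U$ strictly inside its window.

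If the window of $E_j$ contains an inner vertex of a path, it contains both ends of that path, and the reduced cost is nonnegative at those ends. The price of the inner vertex is at least $U-1$ below the linear interpolation of the prices of the ends. So the reduced cost there is at least $U-1\ge M$.

Finally, each path has $M-1$ flat edges, each of length at least $2M+4$. The cycle traverses $\ell$ of the paths in each direction. Hence the forward and the backward flat edges have the same total length, which is at least $\ell(M-1)(2M+4)\ge\ell M^2$. ∎

## 4. Strength of the fairness constraints

### 4.1. A lower bound

**Theorem 1.** *Let $W\ge4$, let $k\ge3$ be odd, and let $q\ge100k$. Put*

$$\Delta=10^{-5}\min\{Wq/k,\ W^{2-\alpha}(q/k)^\alpha\}.$$

*In both the unweighted and the weighted case, there is a saturated instance with capacities in $\{0,1\}$, widths at most $W$, and $q$ owners who have equally many requests. It has a fractional schedule $\hat{\mathbf x}$ and a number $\hat Y$ such that:*

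*(a) $Y_o(\hat{\mathbf x})=\hat Y$ for every owner $o$.*

*(b) For any set of fewer than $k$ owners, $\hat{\mathbf x}$ is the average of two schedules in which those owners have $Y_o=\hat Y$ and in which $\sum_{o=1}^qY_o=q\hat Y$.*

*(c) In every schedule, some owner has $Y_o=\hat Y$ and some owner has $Y_o\ge\hat Y+\Delta$.*

*For $W=4$, every window has exactly five periods.*

**Proof.** Put

$$\bar q=q/k,\qquad m=2\lfloor\bar q/8\rfloor\ge\bar q/5,\qquad \ell=\lceil(\bar q/W)^\alpha\rceil.$$

If $W<36$, take the cycle of Lemma 2 and put $M=1$. Otherwise take the cycle of Lemma 3 with $M=\lfloor(W-4)/16\rfloor$. In both cases $M\ge W/36$, and the cycle is $(M,\Lambda)$-rigid with $\Lambda\ge\ell M^2$.

Place $km$ copies of its day in disjoint parts of the horizon. Group them into $m$ *rings*, each consisting of $k$ cyclically ordered days. A *link* is a pair of consecutive days in a ring.

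*Owners.* Each link has two owners. One holds the forward flat edges of its two days, and the other holds the backward flat edges. Since a day belongs to two links, we must specify how its flat edges are divided between them.

To make the division equal, use the cycle with parameter $2\ell$ in place of $\ell$. Give the flat edges arising from $L_1,\dots,L_{2\ell}$ to the link with the preceding day, and those arising from $L_{2\ell+1},\dots,L_{4\ell}$ to the link with the following day. Each half contains $\ell$ odd and $\ell$ even indices. So each link owner holds flat edges of total length $\Lambda$ in each of its two days. All flat edges have priority one.

The edges of positive slope go to *shared* owners. In the unweighted case there is one shared owner for each distinct slope, holding all edges of that slope in all days. In the weighted case there is a single shared owner, and edge $e$ has priority $c_e/(48\ell)\le1$.

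There are $2km\le q/2$ link owners. There are at most $8\ell+2\le4\sqrt{\bar q}+10<q/2$ shared owners. So at least one of the $q$ owners holds no edge.

*Property (a).* Let $\hat{\mathbf x}$ be the half-integral solution on each day. A *fixed request* has a five-period window in an unused part of the horizon. Only one period of that window, the first or the second, has capacity one. Its delay is therefore always zero or always one.

In the unweighted case all totals $Y_o(\hat{\mathbf x})$ are integers. Indeed, a link owner receives the same multiple of $1/2$ from each of its two days. A shared owner receives the same multiple of $1/2$ from each of an even number of days. Add fixed requests of delay one until all totals have a common value $\hat Y$. In the weighted case, fractional remainders are filled by fixed requests of suitable priority. Then add fixed requests of delay zero until all owners have equally many requests.

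*Property (b).* Given fewer than $k$ owners, each ring has a link that involves none of them. Give the days of the ring pure states that alternate across every other link. The states in the ring sum to $+1$ or $-1$, and we may choose the sign. Choose each sign for half of the rings.

The given link owners then have excess zero. So do all shared owners, since the states sum to zero. The two owners of any link have opposite excesses, so $\sum_oY_o=q\hat Y$. Reversing all states gives the second schedule.

*Property (c).* An owner who holds no edge always has total delay $\hat Y$.

Suppose that all days of some ring are pure. Since $k$ is odd, the two days of some link are in the same state. One owner of that link then has excess $\Lambda\ge\ell M^2$.

Otherwise, at least $m$ days are not pure. By Lemma 1, the slope-weighted sum of the excesses of all edges is at least $mM$. Only shared owners contribute to this sum. In the unweighted case their slopes sum to at most $400\ell^2$, so one of them has excess at least $mM/(400\ell^2)$. In the weighted case the shared owner has excess at least $mM/(48\ell)$.

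Thus some owner has excess at least

$$\min\Big\{\ell M^2,\ \frac{mM}{400\,\ell^\beta}\Big\}.$$

The first term is at least $W^{2-\alpha}\bar q^{\,\alpha}/1296$. For the second, we have $mM\ge W\bar q/180$ and $\ell^\beta\le\max\{1,\,4(\bar q/W)^{1-\alpha}\}$. This proves (c) with the constant $1/288000$.

To obtain the stated constant, replace $\ell$ throughout by $\max\{1,\lfloor(\bar q/W)^\alpha\rfloor\}$, which does not increase the number of owners used. The first term is then at least $W^{2-\alpha}\bar q^{\,\alpha}/2592$. Also $\ell^\beta\le\max\{1,(\bar q/W)^{1-\alpha}\}$, so the second is at least $\min\{W\bar q,\,W^{2-\alpha}\bar q^{\,\alpha}\}/72000$. Both exceed $\Delta$. ∎

**Remark 2.** For fixed $W$ and $k$, the cube root balances two costs. Leaving a ring pure costs a link owner about $\ell$. Breaking every ring costs a shared owner about $q/\ell^2$. The next theorem shows that no construction gives a larger order in $q$.

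### 4.2. A rounding theorem

**Theorem 2.** *Let $\mathbf x$ be a fractional schedule whose loads are integers. There is a schedule $\mathbf x'$ with the same loads such that*

$$|Y_o(\mathbf x')-Y_o(\mathbf x)|\le312\,W^2q^\alpha\quad\text{for every owner }o.$$

**Proof.** See Appendix A. ∎

### 4.3. The integrality gaps

**Theorem 3.**

*(a) Every instance satisfies $G_{\rm mm}\le312\,W^2q^\alpha$. Every saturated instance satisfies $G_{\rm pr}\le624\,W^2q^\alpha$.*

*(b) The instances of Theorem 1 satisfy $G_{\rm mm}\ge\Delta$ and $G_{\rm pr}\ge\Delta/2$, even when each relaxation is replaced by its $k$-closure.*

*In particular, for fixed $W\ge4$, the worst case of $G_{\rm mm}$ and the worst case of $G_{\rm pr}$ over saturated instances are both $\Theta(q^\alpha)$.*

**Proof.** (a) In a saturated instance every load equals $b_t$. Theorem 2 changes each $\eta_o$, and hence $\gamma$, by at most $312W^2q^\alpha/N$. This bounds $G_{\rm pr}$.

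For min–max fairness, take an optimal fractional schedule that minimizes $\sum_iy_i$ among optimal ones. Suppose period $\tau$ is not full. Then no request with $a_i\le\tau$ has mass after $\tau$, since moving some of it to $\tau$ would lower $\sum_iy_i$ without raising any $Y_o$. So the cumulative load through $\tau$ is the integer $|\{i:a_i\le\tau\}|$. If period $\tau$ is full, the cumulative load increases by the integer $b_\tau$. By induction all loads are integers, and Theorem 2 applies.

(b) By Theorem 1(b), $\hat{\mathbf x}$ lies in the two $k$-closures with $z=\hat Y/N$ and $\zeta=0$, respectively. By Theorem 1(c), every schedule requires $z\ge(\hat Y+\Delta)/N$ and $\zeta\ge\Delta/(2N)$. The last assertion follows by taking $k=3$. ∎

**Remark 3.** Saturation cannot be dropped for proportional fairness. Let $N$ be even, and give requests $i=1,\dots,2N$ the windows $\{i-1,i\}$, with unit capacities. Owner 1 holds the first $N$ requests and owner 2 the rest. Owner 3 holds $N$ requests elsewhere, with forced delays that average $1/2$. Splitting requests $1,\dots,2N$ evenly gives $\zeta_{\rm LP}=0$. In a schedule, a late request makes all subsequent ones late, so $\eta_1=0$ or $\eta_2=1$. Hence $G_{\rm pr}\ge N/4$ with $q=3$ and $W=1$.

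**Remark 4.** These are additive gaps in total delay. In our examples $N$ grows with $q$, so we do not claim a large gap per request or a large ratio between the optima. We have not optimized the constants.

## 5. Conclusions

On one resource with unit durations and windows of fixed width at least four, the min–max relaxation of Bertsimas et al. (2014) has a worst-case gap in total delay of order $q^{1/3}$. With priorities the order is $q^{1/2}$. The same holds for proportional fairness on saturated instances. Neither a better description of the schedules nor inequalities on a bounded number of owners can improve these orders. The exact dependence on $W$, and the growth for $W\le3$, are not settled here.

## Appendix A. Proof of Theorem 2

In A.1–A.3, all loads are zero or one, and every modification preserves them. A period of load one is *open*.

### A.1. Splitting a fractional schedule

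We say that $\mathbf x$ *splits at* $\tau$ if $w_{i,\tau}\in\{0,1\}$ for all $i$. Let $l_i$ and $r_i$ be the first and last periods in which request $i$ has positive mass. Its *span* is the open real interval $(l_i,r_i)$. We use three facts.

**Covering.** *If $u<v$ are integers and $\mathbf x$ splits at none of $u-1,\dots,v$, then the spans cover $[u,v]$.*

If $\mathbf x$ does not split at $\tau$, some span contains $(\tau,\tau+1)$. Now suppose an integer $\tau\in[u,v]$ lies in no span. The requests with mass before $\tau$ then have no mass after $\tau$. Their total mass is an integer and includes all the load before $\tau$, so they put mass zero or one on $\tau$. In the first case $\mathbf x$ splits at $\tau-1$. In the second it splits at $\tau$.

**Chains.** List a minimal cover of $[u,v]$ by spans in order of left endpoints. Its first member contains $u$, and its last member contains $v$. Consecutive members $i,j$ satisfy

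$$l_i<l_j<r_i<r_j. \tag{4}$$

**Exchange.** If (4) holds, we can move a small mass $\theta>0$ of $i$ from $r_i$ to $l_j$, and the same mass of $j$ from $l_j$ to $r_i$. This preserves the loads and enlarges neither span. It changes an objective $\sum_hc_hy_h$ by $\theta(r_i-l_j)(c_j-c_i)$. At a minimizer for which this move is allowed, therefore, $c_i\le c_j$.

For an interval $S$ of periods, let $Q(S)$ be the polytope of fractional schedules that have the same loads as $\mathbf x$ and the same values $x_{i,t}$ for $t\notin S$. Let $Q^*(S)$ be the compact subset of those that split at some period of $S$. Put

$$\varepsilon(\ell)=2W^2(2/\ell)^\beta.$$

**Lemma 4.** *Let $\ell\ge1$ be an integer, and let $S$ contain at least $6\ell W$ periods. Then the convex hull of $\mathbf Y(Q^*(S))$ contains a point within $\varepsilon(\ell)$ of $\mathbf Y(\mathbf x)$ in the maximum norm.*

**Proof.** By the separation theorem, it suffices to find, for each nonzero $\boldsymbol\lambda\in\mathbb R^q$, a point $\mathbf x'\in Q^*(S)$ with

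$$\boldsymbol\lambda^\top\mathbf Y(\mathbf x')\le\boldsymbol\lambda^\top\mathbf Y(\mathbf x)+2W^2\delta,\qquad\text{where }\delta=(2/\ell)^\beta\|\boldsymbol\lambda\|_1. \tag{5}$$

Put $c_i=\lambda_{o(i)}p_i$, so that $\boldsymbol\lambda^\top\mathbf Y=\sum_ic_iy_i$. Let $\mathbf x^*$ minimize this function over $Q(S)$. If $\mathbf x^*\in Q^*(S)$ we are done, so assume otherwise. Below, $l_i$ and $r_i$ refer to $\mathbf x^*$.

*Step 1: Two distant requests with close coefficients.* Put $\tau_h=\min S+W+3Wh$ for $0\le h\le\ell$. All periods from $\tau_0-W$ to $\tau_\ell+W$ lie in $S$, and the spans of $\mathbf x^*$ cover $[\tau_0,\tau_\ell]$. Choose a minimal cover from among the spans that are maximal under inclusion. By exchange, the coefficients $c_i$ are nondecreasing along it.

Let $A_h$ be a member of the cover whose span contains $\tau_h$. Since spans have length at most $W$, the requests $A_0,\dots,A_\ell$ occur in this order. We claim that

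$$c_{A_{h+1}}-c_{A_h}<\delta\quad\text{for some }h. \tag{6}$$

Suppose not. In the weighted case we would have $c_{A_\ell}-c_{A_0}\ge\ell\delta=2\|\boldsymbol\lambda\|_1$, whereas any two coefficients differ by at most $\|\boldsymbol\lambda\|_1$. In the unweighted case the $A_h$ would have distinct coefficients, and hence distinct owners. Then

$$\|\boldsymbol\lambda\|_1\ge\sum_{0\le h<\ell/2}(c_{A_{\ell-h}}-c_{A_h})\ge\delta\sum_{0\le h<\ell/2}(\ell-2h)>\frac{\delta\ell^2}4=\|\boldsymbol\lambda\|_1.$$

This proves (6). For such an $h$, write $A=A_h$, $B=A_{h+1}$, $u=r_A$ and $v=l_B$. Then $v-u>W$.

*Step 2: The requests that cross their ends.* Let $J$ and $J'$ be the sets of requests whose spans contain $u$ and $v$, respectively. These sets are disjoint. For $i\in J$, maximality of the span of $A$ gives $l_A<l_i<r_A<r_i$, so an exchange applies within $S$. The symmetric argument applies to $B$. Hence

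$$c_i\ge c_A\quad(i\in J),\qquad c_j\le c_B\quad(j\in J'). \tag{7}$$

All the mass of $J$ lies in the periods $u-W+1,\dots,u+W-1$. Therefore $|J|<2W$.

*Step 3: A small perturbation forces a split.* Let $\mathbf x'$ minimize

$$\sum_ic_iy_i+\delta\sum_{i\in J}y_i$$

over those points of $Q(S)$ in which every request $i$ stays within $[l_i,r_i]$. The point $\mathbf x^*$ is feasible for this problem.

Suppose $\mathbf x'\notin Q^*(S)$. Take a minimal cover of $[u,v]$ by spans of $\mathbf x'$. Each is contained in the corresponding span of $\mathbf x^*$. So the first member $i$ lies in $J$, and the last member $j$ lies in $J'$. By exchange, the perturbed coefficients are nondecreasing along the cover. With (7) this gives

$$c_A+\delta\le c_i+\delta\le c_j\le c_B,$$

contradicting (6). Hence $\mathbf x'\in Q^*(S)$.

Comparing $\mathbf x'$ with $\mathbf x^*$ in the perturbed problem gives

$$\boldsymbol\lambda^\top\mathbf Y(\mathbf x')\le\boldsymbol\lambda^\top\mathbf Y(\mathbf x^*)+\delta\sum_{i\in J}\big(y_i(\mathbf x^*)-y_i(\mathbf x')\big)\le\boldsymbol\lambda^\top\mathbf Y(\mathbf x)+2W^2\delta.$$

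This is (5). ∎

Modifications on disjoint intervals can be combined. If the $S_j$ are disjoint and $\mathbf x^j\in Q(S_j)$, then

$$\mathbf x+\sum_j(\mathbf x^j-\mathbf x) \tag{8}$$

is a fractional schedule with the same loads. Each modification preserves the mass of every request inside its own interval, so it leaves $w_{i,\tau}$ unchanged for $\tau$ in the other intervals. If $\mathbf x^j$ splits at $\tau\in S_j$, then so does (8).

### A.2. Two standard selection principles

**Lemma 5.** *Let $V_1,\dots,V_m\subset\mathbb R^q$, and let $\mathbf v_j\in\operatorname{conv}V_j$.*

*(a) There are $\mathbf v_j'\in\operatorname{conv}V_j$ with $\sum_j\mathbf v_j'=\sum_j\mathbf v_j$, such that $\mathbf v_j'\in V_j$ for all but at most $q$ indices.*

*(b) If every $V_j$ has diameter at most $R>0$ in the 1-norm, there are $\mathbf v_j'\in V_j$ with $\|\sum_j(\mathbf v_j'-\mathbf v_j)\|_\infty\le2R$.*

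**Proof.** Part (a) is the Shapley–Folkman lemma. Part (b) follows from the argument of Beck and Fiala, which we recall.

Translate so that every $\mathbf v_j$ is zero. All points of $V_j$ then have 1-norm at most $R$. Write each $\mathbf v_j$ as a finite convex combination of points of $V_j$, and call a coefficient *floating* if it lies in $(0,1)$. Call a coordinate *active* if its absolute values, summed over the points with floating coefficients, exceed $2R$.

Suppose there are $f>0$ floating coefficients. They belong to at most $f/2$ of the sets, and fewer than $f/2$ coordinates are active. So we can move the floating coefficients, preserving their sum within each set and the value of each active coordinate, until one reaches zero or one. Repeat until none floats. A coordinate is unchanged while it is active, and changes by at most $2R$ afterwards. ∎

### A.3. Loads zero and one

We show that the error is at most $156W^2q^\alpha$ in this case. Put $\ell_0=\lceil2q^\alpha\rceil\le3q^\alpha$ and $s_0=6\ell_0W$.

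Before each round, remove the requests that are already integral and close their periods. Let $n$ be the number of remaining requests, which is also the number of open periods.

Any chosen collection of splits divides the requests and open periods into independent *pieces*. On each piece the fractional schedule is a doubly stochastic matrix. It is therefore a convex combination of schedules of that piece.

*Phase 1.* While $n>8qs_0$, perform the following round. Divide the open periods into $8q$ consecutive groups, of sizes $\lfloor n/(8q)\rfloor$ or $\lceil n/(8q)\rceil$. Let $S_j$ be the smallest interval containing group $j$. Put $\ell=\lfloor n/(48qW)\rfloor\ge\ell_0$, so that each $S_j$ has at least $6\ell W$ periods.

Apply Lemma 4 to each $S_j$, and then Lemma 5(a) to the sets $\mathbf Y(Q^*(S_j))$. Since $Q(S_j)$ is convex, each resulting vector is attained by some $\mathbf x^j\in Q(S_j)$. Their combination (8) changes each $Y_o$ by at most $8q\,\varepsilon(\ell)$. It splits in all but at most $q$ of the intervals. Choose one split in each of the others.

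Now apply Lemma 5(a) to the vectors of total delays attained by the schedules of each piece. This makes all but at most $q$ pieces integral, without changing $\mathbf Y$.

Each piece meets at most two groups that have a chosen split. The pieces that remain fractional therefore meet at most $3q$ groups altogether. They contain at most $3q(n/(8q)+1)\le n/2$ requests.

Thus $n$ at least halves in each round. The round that comes $h$ rounds before the last has $\ell\ge2^h\ell_0$. The total error of Phase 1 is at most

$$8q\sum_{h\ge0}\varepsilon(2^h\ell_0)\le16q\,\varepsilon(\ell_0).$$

*Phase 2.* Now $n\le8qs_0$. Form $\lfloor n/s_0\rfloor\le8q$ consecutive groups of exactly $s_0$ open periods, leaving fewer than $s_0$ at the end. Define the $S_j$ as before.

Rearranging a mass $\mu$ of one request within its window changes its delay by at most $W\mu$. Hence $\mathbf Y(Q(S_j))$ has diameter at most $Ws_0$ in the 1-norm. Lemma 4, Lemma 5(b) and (8) produce a split in every $S_j$, with error at most $8q\,\varepsilon(\ell_0)+2Ws_0$.

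Each piece now has at most $2s_0$ requests, so its vectors of total delays form a set of diameter at most $2Ws_0$. Lemma 5(b) makes all pieces integral, with a further error of at most $4Ws_0$.

Since $\varepsilon(\ell_0)\le2W^2q^{\alpha-1}$, the total error is at most

$$24q\,\varepsilon(\ell_0)+6Ws_0\le48W^2q^\alpha+108W^2q^\alpha=156W^2q^\alpha.$$

### A.4. Arbitrary integer loads

Suppose first that $2^h\mathbf x$ is integral for some $h\ge1$. Join request $i$ to period $t$ whenever $2^hx_{i,t}$ is odd. All row and column sums of $2^h\mathbf x$ are even. So this bipartite graph has even degrees, and it decomposes into edge-disjoint simple cycles.

Build an auxiliary instance that has, for each cycle, a translated copy of its requests and periods. The copies keep their windows, owners and priorities, and different cycles occupy disjoint parts of the horizon. Put mass $1/2$ on every edge of every cycle. All loads are zero or one, so A.3 rounds this solution with error at most $156W^2q^\alpha$.

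Translate the resulting changes back, multiply them by $2^{1-h}$, and add them to $\mathbf x$. Each entry that was an odd multiple of $2^{-h}$ loses $2^{-h}$, and every entry gains a nonnegative integer multiple of $2^{1-h}$. We obtain a fractional schedule with the same loads whose entries are multiples of $2^{1-h}$. Each $Y_o$ has changed by at most $2^{1-h}\cdot156W^2q^\alpha$. Repeating down to $h=1$ gives a schedule with total error at most $312W^2q^\alpha$.

Finally, the fractional schedules with given integer loads form an integral transportation polytope. Its points with dyadic entries are therefore dense in it. Since there are finitely many schedules, the bound extends to every $\mathbf x$ by taking a limit. ∎
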